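# Periodic and aperiodic switching between chimeras on a ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three populations of two phase oscillators with nonpairwise coupling can switch between weak chimeras along a heteroclinic cycle. We ask which switching sequences the same equations produce on a ring of $M$ populations, where a chimera may have many successors. We take phase lag $\pi/2$ and coupling parameters in the range that produces the three-population cycle. Then almost every trajectory converges to a sink or to one of $\lfloor (M-1)/2\rfloor$ asymptotically stable heteroclinic networks, and its route depends on the arithmetic of $M$. If $M$ is prime, each network contains one explicit cycle that attracts almost all of its basin. If $M\ge 9$ is composite, then for all but countably many coupling ratios there is a network along which almost every approaching trajectory switches aperiodically. Its sequence is dictated by an irrational rotation, and each individual sequence has probability zero.

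---

Identical oscillators need not run at identical frequencies: in a weak chimera [1], some oscillators share an average frequency while others do not. Bick [2] showed that such a pattern can move by itself. In a ring of three populations of two phase oscillators with nonpairwise coupling, six weak chimeras are saddles joined in a heteroclinic cycle. The cycle was later established for an open set of parameters and for populations of three oscillators [3]. Bick and Lohse [4] determined its stability, as well as the local stability of two cycles that compete in a system of four populations. Larger systems have been explored mainly numerically [5, 6]. On a ring of three, each chimera has only one successor. On a long ring there are exponentially many chimeras, and most have several successors. Which routes do trajectories take?

Here we answer this question for rings of any length $M$, with populations of two oscillators and the phase lag $\pi/2$ considered in [2]. First, we observe that the equations are a dissipative deformation of an integrable lattice. One of its conserved quantities leads to a list of attractors that accounts for almost every initial condition. Second, we show that the switching times obey a single linear equation, up to bounded errors, whichever route is taken. This lets us treat all routes at once. Third, we use this equation to decide, for all but countably many coupling ratios, whether typical switching is periodic or aperiodic. Finally, we show that both kinds of switching also occur at nearby phase lags.

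Let $M\ge3$. Write $\theta_{\sigma,1},\theta_{\sigma,2}$ for the phases of population $\sigma\in\mathbb Z/M\mathbb Z$, and $\psi_\sigma=\theta_{\sigma,2}-\theta_{\sigma,1}$. With $\vartheta=\theta_{\sigma,3-k}-\theta_{\sigma,k}$, the equations of [2] are
$$\dot\theta_{\sigma,k}=\omega+\sin(\vartheta+\alpha)+r\sin\big(2(\vartheta+\alpha)\big)+2K(\cos\psi_{\sigma+1}-\cos\psi_{\sigma-1})\cos(\vartheta+\alpha).\tag{1}$$
Suppose that $K>0$ and $0<\alpha<\pi$. Put $x_\sigma=\cos\psi_\sigma$ and $y_\sigma=1-x_\sigma^2$, and rescale time by $8K\sin\alpha$. On the cube $[-1,1]^M$ we obtain
$$\dot x_\sigma=y_\sigma F_\sigma(x),\qquad F_\sigma(x)=\beta+qx_\sigma+\tfrac12(x_{\sigma-1}-x_{\sigma+1}),\tag{2}$$
where $\beta=\cot\alpha/(4K)$ and $q=r\cos(2\alpha)/(2K\sin\alpha)$. In the open cube we also use coordinates $x_\sigma=\tanh u_\sigma$, in which $\dot u_\sigma=F_\sigma$. Throughout we assume
$$|\beta|<\min(q,1-q).\tag{3}$$
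For $\alpha=\pi/2$ we have $\beta=0$ and $q=-r/(2K)$, so (3) is the condition $0<-r<2K$ of [2].

The vertices $s\in\{\pm1\}^M$ are equilibria of (2), which we call *patterns*. Population $\sigma$ is synchronized (S) if $s_\sigma=1$ and in antiphase (D) if $s_\sigma=-1$. For $\alpha=\pi/2$ both of its oscillators then have frequency $\omega+s_\sigma$. Hence every nonconstant pattern is a weak chimera of (1), and remains one for nearby $\alpha$. A *wall* is a pair of neighboring populations with opposite signs; the number of walls is even. The *itinerary* of a trajectory is the sequence of patterns through which $\operatorname{sgn}x(t)$ passes. It is *aperiodic* if it is not eventually periodic. "Almost every" refers to Lebesgue measure.

*Heteroclinic networks on a ring.*—Let $\mathcal N_w$ be the union of the unstable manifolds of the $2\binom Mw$ patterns with $w$ walls.

**Theorem 1.** *Assume (3). The sets $\mathcal N_w$, for even $w$ with $0<w<M$, are disjoint, compact, asymptotically stable heteroclinic networks. The patterns with $0$ or $M$ walls are sinks. Almost every trajectory converges to one of these networks or sinks.*

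We first describe the connections, then prove stability, and then prove global attraction.

First, the linearization at a pattern $s$ is diagonal with entries $-2s_\sigma F_\sigma(s)$. By (3), such an entry is positive if $-s_{\sigma-1}=s_\sigma=s_{\sigma+1}$, and negative otherwise. In the former case call $\sigma$ *ready*. There are ready populations exactly when $0<w<M$, and no two are adjacent. On the face where only the ready coordinates vary, they evolve independently according to
$$\dot u_\sigma=s_{\sigma-1}+\beta+qx_\sigma,\qquad |\dot u_\sigma|\ge1-q-|\beta|>0.\tag{4}$$
Each passes from $s_\sigma$ to $-s_\sigma$, which moves a wall one step to the right. Every point of this closed face lies in the unstable manifold of one of its vertices, all of which have $w$ walls. So $\mathcal N_w$ is the union of these faces, and different $\mathcal N_w$ are disjoint.

Any pattern with $w$ walls can be reached from any other if $0<w<M$. To see this, assign ordered target positions to the walls, far to their right. If a wall that has not arrived is blocked, then the wall blocking it has not arrived either, and the walls cannot all be blocked.

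Second, for $\beta=q=0$, equation (2) is the discrete modified Korteweg–de Vries equation, or Schur flow [7, 8]. One of its conserved quantities (cf. [9]) can be rearranged as a sum of nonnegative terms,
$$V=\sum_\sigma\big(y_\sigma m_\sigma^2+y_\sigma y_{\sigma+1}\big),\qquad m_\sigma=x_{\sigma-1}+x_{\sigma+1}.$$
It vanishes exactly when every coordinate in $(-1,1)$ has neighbors $+1$ and $-1$, that is, on the union $\mathcal N$ of the networks and sinks. We have $\partial_\sigma V=2(y_{\sigma-1}x_{\sigma-2}+y_{\sigma+1}x_{\sigma+2}-x_\sigma m_\sigma^2)$ and $(x_{\sigma-1}-x_{\sigma+1})m_\sigma=y_{\sigma+1}-y_{\sigma-1}$. So the coupling term of (2) contributes
$$\sum_\sigma y_\sigma y_{\sigma+1}\big[(x_\sigma-x_{\sigma+2})x_{\sigma-1}+(x_{\sigma-1}-x_{\sigma+1})x_{\sigma+2}-x_\sigma m_\sigma+x_{\sigma+1}m_{\sigma+1}\big]=0$$
to $\dot V$. With $f_\sigma=\beta+qx_\sigma$, what remains is
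$$\dot V=-2\sum_\sigma x_\sigma f_\sigma y_\sigma(m_\sigma^2+y_{\sigma-1}+y_{\sigma+1})+2\sum_\sigma f_\sigma y_\sigma(y_{\sigma-1}m_{\sigma-1}+y_{\sigma+1}m_{\sigma+1}).$$
Now $x_\sigma f_\sigma\ge q-|\beta|-y_\sigma$, $|f_\sigma|<1$, and $y_\sigma y_{\sigma\pm1}|m_{\sigma\pm1}|\le\sqrt{y_\sigma}\,V$. Therefore
$$\dot V\le\Big(-2(q-|\beta|)+6\sum_\sigma\sqrt{y_\sigma}\Big)V.$$

We use $V$ as an average Lyapunov function [10]. By (4), $\int\sqrt{y_\sigma}\,dt\le\pi/(1-q-|\beta|)$ along every orbit in $\mathcal N$. Thus, for some $t_*$, the integral of the bracket over $[0,t_*]$ is less than $-1$ for all initial points in $\mathcal N$. By continuity this also holds near $\mathcal N$. Iterating gives constants $C,c>0$ with
$$V(x(t))\le Ce^{-ct}V(x(0)),\qquad t\ge0,\tag{5}$$
whenever $V(x(0))$ is small. This proves asymptotic stability.

Third, the set of points not attracted to $\mathcal N$ is compact, invariant, and contains no vertex. On this set $q\sum_\sigma y_\sigma$, which is the divergence of the vector field in the coordinates $u$, has a positive lower bound. A bounded subset of positive $u$-volume would therefore grow exponentially in volume. Since $\dot u$ is bounded, it stays in a ball of radius $O(t)$, which is a contradiction. This proves Theorem 1.

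*Which sequences are observed.*—For $M=3$ the only network is the cycle of [2]. In general a network contains many cycles, and the following theorem describes how trajectories choose among them.

**Theorem 2.** *Let $\beta=0$ and $0<q<1$. Let $w$ be even, $0<w<M$, and $d=\gcd(w,M)$. Consider the trajectories in the open cube that converge to $\mathcal N_w$.*

*(a) Every such trajectory eventually switches in successive rounds. With suitable numbering, round $\ell$ consists of one switch of each of the $d$ populations with $\sigma w/d\equiv\ell \pmod{M/d}$, and it ends in the pattern*
$$s_\sigma=(-1)^{\lfloor(d\ell-\sigma w)/M\rfloor}.\tag{6}$$
*It takes place at times $(c_0+o(1))\lambda^\ell$, where $c_0>0$ and $\lambda=\lambda(q,w,M)>1$. If $d=1$, the trajectory converges to the heteroclinic cycle through the $2M$ patterns (6).*

*(b) For almost every such trajectory the time between consecutive switches tends to infinity, and the itinerary is eventually periodic unless*
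$$d>1,\qquad 3\le w\le M-3,\qquad\text{and}\qquad \big(2w\ne M\ \text{ or }\ q<\sin(2\pi/M)\big).\tag{7}$$

*(c) If (7) holds and $q$ is transcendental, almost every such trajectory has an aperiodic itinerary. If in addition $2w\neq M$, there is $\nu=\nu(q,w,M)\notin\pi\mathbb Q$ with the following property. Almost every trajectory has a phase $\chi$ such that, in all late rounds, the populations switch in order of increasing*
$$\cos(2\pi\sigma/M-\nu\ell-\chi).$$
*In this case each individual itinerary is followed only by a null set.*

Condition (7) fails for prime $M$ and for $M=4,6$. For even $M\ge10$ it holds with $w=4$. For odd composite $M$ it holds with $w$ twice the smallest prime factor. This gives the following consequence.

**Corollary.** *Let $\alpha=\pi/2$ and $0<-r<2K$. If $M$ is prime, almost every trajectory of (2) converges to $\mathrm S\cdots\mathrm S$, to $\mathrm D\cdots\mathrm D$, or to one of the $(M-1)/2$ cycles (6). If $q=-r/(2K)$ is transcendental, aperiodic itineraries occur on a set of positive measure exactly when $M\ge9$ is composite, or $M=8$ and $q<1/\sqrt2$.*

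The next three sections prove Theorem 2.

*Switching times obey a linear equation.*—In this section we assume only (3). Fix $w$ and put $h=M-w$. Consider a trajectory in the open cube that starts so close to $\mathcal N_w$ that $V$ stays small. The constants in this section are uniform over such trajectories. We describe a single switch, derive a recurrence for the switching times, and compare these times with an exact solution. We then show that typical trajectories correspond to typical solutions.

First, write $s_\sigma(t)=\operatorname{sgn}x_\sigma(t)$. Since $|x_\sigma-s_\sigma|\le y_\sigma$ and $F_\sigma=f_\sigma+x_{\sigma-1}-m_\sigma/2$,
$$\dot x_\sigma=y_\sigma(s_{\sigma-1}+\beta+qx_\sigma)+O(\sqrt V).\tag{8}$$
At a zero of $x_\sigma$, the two neighbors have opposite signs and satisfy $y_{\sigma\pm1}\le V$. By (8), the zero is transversal and moves a wall one step to the right. We call it a *switch*. The time between switches of adjacent populations tends to infinity, because $V\to0$ and $\dot u$ is bounded.

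Switching never stops. Otherwise the $\omega$-limit set would be an invariant subset of $\mathcal N_w$ within one closed orthant, and hence a single pattern. But near that pattern $|u_\sigma|$ decreases at a definite rate for each ready $\sigma$. Since walls cannot pass each other, every wall moves infinitely often.

Let $t'<t''$ be consecutive zeros of $x_{\sigma-1}$, with $s_{\sigma-1}=\epsilon$ between them. Then $x_\sigma(t')=-\epsilon+O(V)$ and $x_\sigma(t'')=\epsilon+O(V)$. Dividing (8) by its bracket and integrating gives
$$q\int_{t'}^{t''}y_\sigma\,dt=\log\frac{1+\epsilon\beta+q}{1+\epsilon\beta-q}+O(e^{-ct'/2}).\tag{9}$$
The zeros of adjacent coordinates interlace. So, after the first few switches, replacing $x$ by $s$ in a time integral costs $O(1)$ on any interval that contains boundedly many switches.

Second, unroll the ring to $\sigma\in\mathbb Z$. Start the trajectory on the section
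$$X=\{u_0=0,\ u_{-1}>0\}\cap(\text{a small neighborhood of }\mathcal N_w).$$
Number the walls by $j\in\mathbb Z$ from right to left, so that wall $0$ crosses population $0$ at time $0$. Let $t(j,k)$ be the time at which wall $j$ crosses population $\sigma=k-j$, leaving it with sign $(-1)^j$. This time is defined whenever
$$\ell=\frac{jh+kw}{d}=\frac{jM+\sigma w}{d}$$
is large. A wall crosses the populations in order, and it can enter a position only after the wall ahead has left it. Hence
$$t(j,k)<t(j,k+1),\qquad t(j,k)<t(j+1,k),\qquad t(j+w,k-h)=t(j,k).$$
Both increments tend to infinity with $\ell$, since they separate switches of adjacent populations.

Between the consecutive zeros $t(j,k)$ and $t(j+1,k+1)$ of $u_\sigma$ we have $s_\sigma=(-1)^j$. The left neighbor has this sign until $t(j+1,k)$, and the right neighbor has it from $t(j,k+1)$ on. It does not matter which of these comes first. Integrating $\dot u_\sigma=F_\sigma$ and writing $q_j=q+(-1)^j\beta\in(0,1)$, we find
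$$(1-q_j)\,t(j+1,k+1)-t(j+1,k)-t(j,k+1)+(1+q_j)\,t(j,k)=O(1).\tag{10}$$

Third, let $L$ be the space of functions $\tau:\mathbb Z^2\to\mathbb R$ with period $(w,-h)$ that solve (10) with right-hand side zero. Consider the staircase that runs from $(0,h)$ down to $(0,0)$ and then right to $(w,0)$, continued periodically. Its $M$ values may be prescribed freely, and they determine $\tau$ square by square. So $\dim L=M$.

The shift $(T\tau)(j,k)=\tau(j,k+1)$ acts on $L$. The sequences $\tau_j=\tau(j,\cdot)$ satisfy the cyclic system
$$((1-q_j)T-1)\tau_{j+1}=(T-1-q_j)\tau_j,\qquad\tau_w=T^h\tau_0.$$
Up to a constant factor, the characteristic polynomial of $T$ is the determinant of this system,
$$P(b)=b^h\prod_{j=1}^{w}\big((1-q_j)b-1\big)-\prod_{j=1}^{w}(b-1-q_j).$$
The root $b=1$ belongs to the constant solutions. It is simple, because the logarithmic derivatives of the two terms differ there by $M$. There is no other root with $|b|\le1$, because
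$$|b-1-q_j|^2-|(1-q_j)b-1|^2=q_j\big(2|b-1|^2+q_j(1-|b|^2)\big).$$
Thus $T$ is expanding on $E=L/\{\text{constants}\}$, with $|\det T|=J:=\prod_{j=1}^w(1+q_j)/(1-q_j)$.

Let $\xi_n\in E$ be the class of the solution that agrees with $t(j,k+n)$ on the staircase. By (10), $\xi_{n+1}=T\xi_n+O(1)$. Since $T$ is expanding, $\xi=\lim T^{-n}\xi_n$ exists and $\xi_n=T^n\xi+O(1)$. If $\tau$ represents $\xi$, it follows that
$$t(e)-t(e')=\tau(e)-\tau(e')+O(1)\tag{11}$$
for all $e,e'\in\mathbb Z^2$ at bounded distance and with large $\ell$.

Finally, $\xi$ is a continuous function of the initial point in $X$, because the limit defining it is uniform.

**Lemma 1.** *Preimages of null sets under $\xi:X\to E$ are null.*

*Proof.* Let $\Pi_n$ send $u\in X$ to its position at time $t(0,n)$, which lies in the hyperplane $\{u_n=0\}$. This map is smooth. It is injective, because $t(0,n-1)$ is the last zero of $u_{n-1}$ before $t(0,n)$, so the wall can be traced backwards. By Liouville's formula, its Jacobian is $\exp(q\int\sum_\sigma y_\sigma\,dt)$ times a ratio of crossing speeds that is close to $1$. Every wall makes $n+O(1)$ steps in this time. So (9) shows that the Jacobian is at least $cJ^n$.

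For $n-M<\sigma\le n$, the $\sigma$-coordinate of $\Pi_nu$ equals $\int_{t(0,\sigma)}^{t(0,n)}F_\sigma(s(t))\,dt+O(1)$. This integral is a fixed Lipschitz function of the differences $t(e)-t(0,n)$, with $e$ at bounded distance from $(0,n)$. By (11),
$$|\Pi_nu-\Pi_nu'|\le C\big(1+\|T^n(\xi(u)-\xi(u'))\|\big).$$
Let $B\subset E$ be a ball. For large $n$, all semiaxes of the ellipsoid $T^nB$ exceed $1$, so it is covered by $CJ^n\operatorname{vol}B$ unit balls. Hence $\Pi_n(\xi^{-1}B)$ has volume at most $C'J^n\operatorname{vol}B$. The Jacobian bound now gives $\operatorname{vol}(\xi^{-1}B)\le C''\operatorname{vol}B$, with $C''$ independent of $B$. ∎

Every trajectory in the open cube that converges to $\mathcal N_w$ meets $X$. So a property of almost every $\xi$ holds for almost every such trajectory.

*Populations switch in rounds.*—Now let $\beta=0$. The eigenfunctions of $T$ are $a^jb^k$, where
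$$(1-q)ab-a-b+1+q=0,\qquad a^w=b^h.\tag{12}$$
Such a function has modulus $|b|^{d\ell/w}$. The first equation gives
$$a=\frac1{1-q}\Big(1+\frac{q^2}{(1-q)b-1}\Big).$$
For real $b>1/(1-q)$ this decreases from infinity to $1/(1-q)$. So (12) has exactly one solution $(a_0,b_0)$ in this range, and $b_0$ is a simple root of $P$. If $|b|\ge b_0$ and $b\ne b_0$, then $|a|<a_0$ and $b$ is not a root. With $\lambda=b_0^{d/w}$ we obtain
$$\tau=(c_0+o(1))\lambda^\ell.$$

To see that $c_0>0$, let $A$ and $B$ be the increments of a solution along the bottom and left sides of a unit square. Its increments along the top and right sides are
$$\frac{A+q_jB}{1-q_j}\qquad\text{and}\qquad\frac{q_jA+B}{1-q_j}.$$
So positivity of the increments on a staircase propagates to all edges above it. By (11), $\tau$ has positive increments on a high translate of the staircase. The same holds for $\tau-\delta\lambda^\ell$ if $\delta>0$ is small. This function is therefore bounded below as $\ell\to\infty$, and $c_0\ge\delta$.

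By (11), all switches with a given large value of $\ell$ precede those with value $\ell+1$, and $t=\tau+O(\ell)$. The equation $d\ell=jM+\sigma w$ identifies the populations in round $\ell$. At the end of that round, the last wall to have crossed $\sigma$ is $j=\lfloor(d\ell-\sigma w)/M\rfloor$, which gives (6).

Whenever the time between consecutive switches tends to infinity, the $\omega$-limit set lies in the edges of the cube. Indeed, a limiting orbit in $\mathcal N_w$ with two varying coordinates would force infinitely many pairs of switches within bounded time. This applies if $d=1$. In that case every population switches once in any $M$ consecutive rounds, so (6) runs through $2M$ distinct patterns. This proves (a), and also (b) for $d=1$.

*The order within a round.*—Suppose that $d>1$. The leading mode assigns the same time to all $d$ switches of a round, so their order is decided by the next mode. We first treat $w\neq h$.

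**Lemma 2.** *Let $w\ne h$ and $\min(w,h)\ge2$. After $b_0$, the roots of $P$ of largest modulus are simple. They are given by one solution $a=|a|e^{i\varphi_a}$, $b=|b|e^{-i\varphi_b}$ of (12) and its conjugate, where*
$$w\varphi_a+h\varphi_b=2\pi.\tag{13}$$
*If $\min(w,h)\ge3$, then $0<\varphi_a,\varphi_b<\pi$. If $\min(w,h)=2$, then $\{\varphi_a,\varphi_b\}=\{0,\pi\}$.*

*Proof.* Since (12) is symmetric under $(a,w)\leftrightarrow(b,h)$, we may assume $\gamma=w/h<1$. Regard $b=(a-1-q)/((1-q)a-1)$ as a function of $a$. We seek the solutions of $R(a):=a^w/b^h=1$. They lie on the curve $|b|=|a|^\gamma$, which we trace inwards from $a_0$.

On the circle $a=\rho e^{i\varphi_a}$, the quantity $|b|^2$ is a fractional linear function of $\cos\varphi_a$. So $|b|$ varies monotonically between its values at $\varphi_a=\pi$ and $\varphi_a=0$, which are
$$b_-(\rho)=\frac{\rho+1+q}{(1-q)\rho+1},\qquad b_+(\rho)=\left|\frac{\rho-1-q}{(1-q)\rho-1}\right|.$$
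Put $\rho_0=\sqrt{(1+q)/(1-q)}$. For $\rho_0\le\rho<a_0$ we have $b_+(\rho)>\rho^\gamma$. Indeed, $b_+(\rho)\ge\rho$ up to the pole at $1/(1-q)$, and beyond the pole $b_+$ decreases to $b_+(a_0)=a_0^\gamma$. Moreover,
$$b_-(\rho_0)=\rho_0>\rho_0^\gamma,\qquad b_-(a_0)<1/(1-q)<a_0^\gamma.$$
Let $\rho_1$ be the largest solution of $b_-(\rho)=\rho^\gamma$ in $(\rho_0,a_0)$.

For each $\rho\in[\rho_1,a_0]$, exactly one $\varphi_a\in[0,\pi]$ gives $|b|=\rho^\gamma$. These points form an arc from $a_0$ to $-\rho_1$ through the upper half-plane. The arc and its mirror image contain all solutions with $|a|\ge\rho_1$. The value of $b$ is positive at both ends and lies in the lower half-plane in between. Thus $R=e^{i\Theta}$ on the arc, where $\Theta=w\varphi_a+h\varphi_b$ runs continuously from $0$ to $w\pi$.

Away from its zeros and poles, the critical points of $R$ solve the real quadratic equation
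$$w(a-1-q)\big((1-q)a-1\big)+hq^2a=0,$$
whose roots have product $\rho_0^2$. Nonreal critical points therefore have modulus $\rho_0<\rho_1$. So $R$ is locally injective in the interior of the arc, $\Theta$ is strictly monotone, and the first solution after $a_0$ has $\Theta=2\pi$.

If $w\ge3$, this solution is interior to the arc and hence simple. If $w=2$, it is $-\rho_1$. On $(-\infty,-\rho_0)$ the real function $R-1$ changes sign and has at most one critical point, which is nondegenerate. It cannot vanish at that point, so $-\rho_1$ is simple too. ∎

Put $\mu=|b|^{d/w}$ and $\nu=d(\varphi_a-\varphi_b)/M$. By (13),
$$a^jb^k=\mu^\ell e^{i(\nu\ell-2\pi\sigma/M)}.$$
Write the contribution of this mode to $\tau$ as $\operatorname{Re}(c_1e^{i\chi}a^jb^k)$, with $c_1\ge0$. By (11), the switching times of populations $\sigma$ and $\sigma'$ in round $\ell$ differ by
$$c_1\mu^\ell\Big[\cos\Big(\frac{2\pi\sigma}M-\nu\ell-\chi\Big)-\cos\Big(\frac{2\pi\sigma'}M-\nu\ell-\chi\Big)\Big]+O(\mu_1^\ell)\tag{14}$$
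for some $\mu_1\in(1,\mu)$. By Lemma 1, $c_1>0$ for almost every trajectory.

If $\min(w,h)=2$, then $d=2$, the mode is real, and we take $\chi\in\{0,\pi\}$. The bracket in (14) equals $\pm2$ and is periodic in $\ell$. This proves (b) in this case.

If $\min(w,h)\ge3$, then $c_1e^{i\chi}$ is a real-linear function of $\xi$ that maps onto $\mathbb C$. The bracket equals
$$-2\sin\frac{\pi(\sigma-\sigma')}M\,\sin\Big(\frac{\pi(\sigma+\sigma')}M-\nu\ell-\chi\Big).\tag{15}$$
By the Borel–Cantelli lemma, for almost every $\chi$ the distance of $\nu\ell+\chi$ from $(\pi/M)\mathbb Z$ eventually exceeds $\ell^{-2}$. By Lemma 1, for almost every trajectory the differences (14) therefore diverge and eventually have the sign of (15).

Suppose that $\nu\notin\pi\mathbb Q$. A given pair $\sigma,\sigma'$ from one round reappears every $M/d$ rounds. Along any arithmetic progression of these rounds, $\nu\ell$ is dense modulo $2\pi$. So both orders occur infinitely often, and the itinerary is aperiodic. By the same density, the signs of (15) determine $\chi$. There are only countably many ways to number the rounds, so a given itinerary allows only countably many $\chi$. By Lemma 1 it is followed only by a null set.

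It remains to see when $\nu$ is a rational multiple of $\pi$. By (13), $\nu$ determines $\varphi_a$ and $\varphi_b$. The first equation of (12) is equivalent to
$$\frac1q=1+\frac1{a-1}+\frac1{b-1}.$$
With $|a|=z^h$ and $|b|=z^w$, its imaginary part reads
$$\sin\varphi_a\,(z^w+z^{-w}-2\cos\varphi_b)=\sin\varphi_b\,(z^h+z^{-h}-2\cos\varphi_a).$$
This equation for $z$ is nontrivial because $w\ne h$. So each value of $\nu$ occurs for only finitely many $q$. If $\nu\in\pi\mathbb Q$, the coefficients are algebraic, and then so are $z$, $a$, $b$ and $q$. This proves (b) and (c) for $w\ne h$.

Now let $w=h$, so that $d=w$ and $\ell=j+k$. Expanding $\tau=\sum_{p=0}^{w-1}e^{i\pi p\sigma/w}z_p(\ell)$ gives
$$(1-q)z_p(\ell+2)-2\cos(\pi p/w)\,z_p(\ell+1)+(1+q)z_p(\ell)=0,$$
with characteristic roots
$$\frac{\cos(\pi p/w)\pm\sqrt{q^2-\sin^2(\pi p/w)}}{1-q}.$$
The term $p=0$ is constant on each round.

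If $q\ge\sin(\pi/w)$, the fastest growing of the other terms are $p=1$ and its complex conjugate $p=w-1$. The larger root $\mu$ for $p=1$ is positive. The differences within a round are asymptotic to the main term of (14) with $\nu=0$, multiplied by $\ell$ if the root is double. For almost every trajectory, $c_1>0$ and $\chi\notin(\pi/M)\mathbb Z$. So the differences diverge and the itinerary is eventually periodic.

If $q<\sin(\pi/w)$, the roots for $p\ne0$ are $\rho_0e^{\pm i\nu_p}$, where $\rho_0=\sqrt{(1+q)/(1-q)}$ as before and
$$\cos\nu_p=\frac{\cos(\pi p/w)}{\sqrt{1-q^2}}.\tag{16}$$
The time difference of a given pair in round $\ell$ is $\rho_0^\ell\Lambda_\ell(\xi)+O(1)$ for a linear functional $\Lambda_\ell$. Evaluating on a mode with $p=1$ shows that $\|\Lambda_\ell\|$ is bounded below. By Borel–Cantelli, almost every $\xi$ eventually has $|\Lambda_\ell(\xi)|\ge\ell^{-2}$. So the differences diverge and have the sign of $\Lambda_\ell(\xi)$. For $w=2$ we have $\nu_1=\pi/2$, and the itinerary is eventually periodic.

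For $w\ge4$ consider the pair $\sigma,\sigma+2$, for which the term $p=w/2$ cancels. If $q$ is transcendental, (16) shows that the remaining $\nu_p$ lie outside $\pi\mathbb Q$. Along any arithmetic progression of rounds containing this pair, $\Lambda_\ell(\xi)$ is then a trigonometric polynomial with mean zero. If it were eventually of one sign, its mean square would vanish, and so it would vanish identically. This contradicts the lower bound. Hence the itinerary is aperiodic, and Theorem 2 is proved.

The last argument also covers the parameters $K=0.1$, $r=-0.1$ simulated in [2], for which $q=1/2$. For $M=8$ and $w=4$, equation (16) gives $\cos2\nu_1=\cos2\nu_3=1/3$. Since $2/3$ is not an algebraic integer, neither angle is a rational multiple of $\pi$. So with eight populations instead of three, these parameters produce aperiodic switching for almost every trajectory attracted to $\mathcal N_4$.

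*Other phase lags.*—For $\alpha=\pi/2$, equation (2) has an additional symmetry that exchanges S and D. Neither kind of switching depends on it.

**Theorem 3.** *Let $w$ and $d$ be as in Theorem 2, and suppose that $w/d$ is even, as is always the case for odd $M$. The segment $\beta=0$, $0<q<1$ has a neighborhood in the $(q,\beta)$-plane in which every trajectory in the open cube that converges to $\mathcal N_w$ eventually switches in the rounds of Theorem 2, ending in the patterns (6). If (7) holds, then for almost every parameter in this neighborhood, almost every such trajectory has an aperiodic itinerary.*

*Proof.* Since $w/d$ is even, $w\neq h$ and translation by $(w/d,-h/d)$ preserves the coefficients $q_j$. This translation defines an operator $U$ on $L$ that commutes with $T$, satisfies $U^d=1$, and permutes the switches of each round cyclically. Near any point of the segment, the simple roots found above and their eigenfunctions depend analytically on $(q,\beta)$, and these roots remain the leading ones. On each of these eigenfunctions $U$ acts by a $d$th root of unity, which cannot change.

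The leading eigenfunction is therefore still a function of $\ell$ alone. It is still positive and strictly increasing, since modulo $T$ these are finitely many open conditions. The proof that $c_0>0$ is unchanged, so the rounds persist.

If (7) holds, the next eigenfunction $\Phi$ still vanishes nowhere and satisfies $U\Phi=e^{2\pi i/d}\Phi$. Take two switches $e\neq e'$ of one round and shift both by $(0,Mn)$, which preserves their populations. Their time difference is
$$\operatorname{Re}\big[c_1e^{i\chi}b^{Mn}(\Phi(e)-\Phi(e'))\big]$$
up to terms of smaller exponential order, and $\Phi(e)\ne\Phi(e')$. As before, almost every itinerary is aperiodic if $\arg b\notin\pi\mathbb Q$. The function $\arg b$ is real analytic in $(q,\beta)$. It is not constant, because on the segment each value occurs only finitely often. So it lies outside $\pi\mathbb Q$ almost everywhere. ∎

*Discussion.*—The stability of cycles in a heteroclinic network is usually computed one cycle at a time from products of transition matrices. This is how Bick and Lohse [4] treat three and four populations. For $M=3$, equation (12) reduces to $(1-q)\lambda^2-q\lambda-(1+q)=0$, which is the characteristic equation of their matrix. Postlethwaite and Sturman [11] use the same method for symmetric cycles in inhibitory rings of any length, where the active nodes are nearly evenly spaced. For (1), the recurrence (10) holds along all routes, which is why we can describe almost every trajectory. Even spacing then follows from the dynamics: the domains in (6) have lengths $\lfloor M/w\rfloor$ or $\lceil M/w\rceil$, and the walls form a maximally even set in the sense of Clough and Douthett [12].

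Irregular switching is known to arise from nonreal eigenvalues at a saddle [13], whereas real eigenvalues, as here, restrict the sequences that can be followed [14]. The closest precedent for Theorem 2(c) is the irregular cycling of Postlethwaite and Dawes [15], who found an attracting network on which the periodic sequences they considered are unstable. Bick and Lohse [16] showed that at most countably many sequences can each attract a set of positive measure, and left open the construction of an aperiodic one that does. We do not construct one. Theorem 2(c) shows instead that aperiodic convergence can fill the basin of a stable network, up to a null set, while no single sequence attracts positive measure.

Some cases remain open. Apart from the example with $q=1/2$, we have not decided which algebraic $q$ give irrational rotations. For $\alpha\ne\pi/2$ and odd $w/d$, Theorem 1 and the recurrence (10) still hold, but the rounds may split. Our proofs also use populations of two oscillators and the exact symmetries of (1). It would be interesting to know how much of the difference between prime and composite rings survives in larger populations or under weak noise.

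**References**

[1] P. Ashwin and O. Burylko, Chaos **25**, 013106 (2015).

[2] C. Bick, *Heteroclinic switching between chimeras*, Phys. Rev. E **97**, 050201(R) (2018); arXiv:1703.03274.

[3] C. Bick, J. Nonlinear Sci. **29**, 2547 (2019).

[4] C. Bick and A. Lohse, J. Nonlinear Sci. **29**, 2571 (2019).

[5] S. Lee and K. Krischer, *Heteroclinic switching between chimeras in a ring of six oscillator populations*, arXiv:2305.09774.

[6] A. E. Emelin, E. A. Grines, and T. A. Levanova, *Chaos in coupled heteroclinic cycles between weak chimeras*, arXiv:2312.08419.

[7] M. J. Ablowitz and J. F. Ladik, J. Math. Phys. **17**, 1011 (1976).

[8] G. S. Ammar and W. B. Gragg, Fields Inst. Commun. **3**, 27 (1994).

[9] Ü. Göktaş and W. Hereman, *Computation of conservation laws for nonlinear lattices*, arXiv:solv-int/9801023.

[10] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

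[11] C. M. Postlethwaite and R. Sturman, Chaos **32**, 063104 (2022).

[12] J. Clough and J. Douthett, J. Music Theory **35**, 93 (1991).

[13] V. Kirk, E. Lane, C. M. Postlethwaite, A. M. Rucklidge, and M. Silber, Dyn. Syst. **25**, 323 (2010).

[14] S. B. S. D. Castro and L. Garrido-da-Silva, *Finite switching near heteroclinic networks*, arXiv:2211.04202.

[15] C. M. Postlethwaite and J. H. P. Dawes, Nonlinearity **18**, 1477 (2005).

[16] C. Bick and A. Lohse, *How many points converge to a heteroclinic network in an aperiodic way?*, arXiv:2410.11383.
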